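# Principal components and canonical variates as majority winners at unimodal elliptical models

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis (PCA) and canonical correlation analysis (CCA) minimize a mean squared residual. We ask whether their solutions also give the smaller residual to a majority of the population, whatever the competing fit. At unimodal elliptical distributions they do, in every dimension, for every rank and against competitors with arbitrary intercepts. Given an eigenvalue gap, this yields a Fisher consistent depth estimator of the principal subspace that needs no loss function, scale or preliminary center. We obtain its maximum bias curve and breakdown point in closed form. They depend on the model through a single eigenvalue ratio, and they carry over to CCA with known marginal dispersions. Under a sample size condition, a sparse version attains the minimax rate for contamination fractions up to 1/4, with the rank allowed to reach half the sparsity and no bound on the leading eigenvalues. Finally, we prove a converse in dimension at least three, for densities whose directions have full support: every invertible linear image has a majority winner among lines through the origin if and only if the directions are, up to sign, those of a centered normal vector.

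**Keywords** Principal components · Canonical correlation analysis · Depth · Maximum bias · Pitman closeness

**Mathematics Subject Classification** 62H25 · 62H20 · 62F35

## 1 Introduction

Let $z$ be a random vector in $\mathbb R^m$ with center $\mu$ and dispersion matrix
$$\Sigma=\sum_{i=1}^m\gamma_ie_ie_i^t,\qquad \gamma_1\ge\dots\ge\gamma_m>0,$$
where the $e_i$ are orthonormal. Fix $1\le k<m$. A *flat* is a translate of a $k$-dimensional subspace, called its *direction*. PCA selects the flat $L_0=\mu+V_0$ with $V_0=\langle e_1,\dots,e_k\rangle$. When $\mu$ and $\Sigma$ are the mean and covariance, $L_0$ minimizes $E\,d(z,L)^2$, where $d$ is Euclidean distance.

For CCA, split $z=(x^t,y^t)^t$ with $x\in\mathbb R^p$ and $y\in\mathbb R^q$, and take $r\le\min(p,q)$. The matrices $A_C,B_C$ of the first $r$ canonical vectors, together with $a_C=A_C\mu_x-B_C\mu_y$, minimize $E\|Ax-By-a\|^2$ subject to
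$$A\Sigma_{xx}A^t=B\Sigma_{yy}B^t=I_r.\tag{1}$$

Maronna (2005) and Adrover and Donato (2015) made these problems robust by replacing the expectation with an M-scale. Adrover and Donato (2023) studied the resulting SM-estimators and found their influence to be unbounded. For bivariate correlation they also proposed a second method: compare two fits by counting the observations for which each has the smaller residual, and keep the fit whose worst defeat is mildest. This leads to the correlation $\operatorname{med}\{2UV/(U^2+V^2)\}$ of standardized variables $U,V$.

It is natural to ask what this second method does for PCA and CCA. For a distribution $G$, put
$$G(L'\succ L)=G\{z:d(z,L')<d(z,L)\},\qquad p_G(L)=\sup_{L'}G(L'\succ L).\tag{2}$$
A minimizer of $p_G$ is a *deepest flat*. We call $L$ a *majority winner* if $p_G(L)\le1/2$. This is a Condorcet winner in the language of voting, and the comparison is that of Pitman (1937). Is the principal flat a majority winner, and how robust is the deepest flat? Least squares does not settle the first question, since it controls the mean of a difference of squared residuals and (2) concerns its median.

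Definition (2) is an instance of the global depth of Mizera (2002). For hyperplanes it is the orthogonal regression depth examined by Wellmann and Müller (2010). She et al. (2021) introduced tangent depths for PCA and observed that their first-order versions cannot separate the most informative subspace from the least informative one. Other median-type approaches to principal axes are those of Baringhaus and Grübel (2022) and Francisci and Agostinelli (2026).

Maximum bias curves are available for M-estimators of a hyperplane (Zamar 1992), deepest regression with known intercept (Adrover et al. 2002), Tukey's median (Chen and Tyler 2002), and the deepest scatter matrix at the normal model with known center (Adrover and Ruiz 2025). The curve obtained here covers every rank, an unknown center and every unimodal elliptical density.

As for rates, Cai et al. (2013) determined the minimax risk of sparse PCA for uncontaminated normal data with spikes of comparable size. Chen et al. (2018) allowed contamination, with the rank and the largest eigenvalue bounded by constants. We remove both bounds, and the spectrum need not be spiked.

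Section 2 establishes the majority property and Sect. 3 gives finite-sample bounds. Section 4 treats maximum bias and breakdown, and Sect. 5 contains the converse. Section 6 has some concluding remarks. Proofs are collected in the Appendix.

## 2 Fisher consistency of the deepest flat for PCA and CCA

We use two conditions on the distribution $F$ of $z$.

**C1** $F$ has density $(\det\Sigma)^{-1/2}f_0\big((z-\mu)^t\Sigma^{-1}(z-\mu)\big)$, with $f_0$ nonincreasing.

**C2** $\gamma_k>\gamma_{k+1}$.

C1 involves no moments and includes the normal and all Student distributions. C2 makes $V_0$ unique. The gap will be measured by
$$\kappa=\frac{\gamma_k-\gamma_{k+1}}{2\sqrt{\gamma_k\gamma_{k+1}}}.\tag{3}$$
Let $\theta(V,W)$ be the vector of principal angles between two $k$-dimensional subspaces. Its Euclidean norm is their geodesic distance, and $\|\sin\theta(V,W)\|=\|P_V-P_W\|_F/\sqrt2$, where $P_V$ is the orthogonal projection on $V$. Put
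$$\Psi(u)=\frac12+\frac1\pi\arctan u .$$

By Fatou's lemma $p_G$ is lower semicontinuous. Comparing $L$ with the parallel flat through the origin shows that
$$p_G(L)\to1\quad\text{as}\quad d(0,L)\to\infty.\tag{4}$$
Hence a deepest flat always exists. We write $\hat L(G)$ for any choice of one and $\hat V(G)$ for its direction. If $G$ has a density, small translations of $L$ show that $p_G(L)\ge1/2$.

**Theorem 1** *Under C1, $F(L\succ L_0)\le1/2$ for every flat $L$. If C2 also holds, $L_0$ is the only majority winner, and therefore $\hat L(F)=L_0$.*

*Proof* See the Appendix. □

The next two lemmas make the uniqueness quantitative. The first bounds the size of the majority, and the second shows that a flat cannot protect itself by avoiding the center.

**Lemma 1** *Assume C1 with $\mu=0$. For every $k$-dimensional subspace $W\ne V_0$,*
$$F(V_0\succ W)\ge\Psi\big(\kappa\|\sin\theta(W,V_0)\|\big).$$

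**Lemma 2** *Assume C1 with $\mu=0$. Let $L$ be a flat with direction $V$ and let $W$ be a $k$-dimensional subspace. There is $z_0\in L$ such that $F(z_0+W\succ L)\ge F(W\succ V)$.*

*Proofs* See the Appendix. □

For CCA we use the reduction to PCA of Adrover and Donato (2015). Let $N=\operatorname{diag}(\Sigma_{xx},\Sigma_{yy})$ and $M=N^{-1/2}\Sigma N^{-1/2}$. Under (1), the rows of $2^{-1/2}(A,-B)N^{1/2}$ are orthonormal. Thus $\|Ax-By-a\|/\sqrt2$ is the distance from $N^{-1/2}z$ to a flat of dimension $k=m-r$. For $(A_C,B_C)$ these rows are eigenvectors of $M$ for its $r$ smallest eigenvalues $1-\rho_1,\dots,1-\rho_r$, where the $\rho_i$ are the canonical correlations. Theorem 1 gives the following.

**Corollary 1** *Under C1, for all $A,B$ satisfying (1) and all $a\in\mathbb R^r$,*
$$P\big(\|Ax-By-a\|<\|A_Cx-B_Cy-a_C\|\big)\le\tfrac12 .$$

In statements about CCA, $\kappa$ is the quantity (3) for $M$ and $k=m-r$. When $r<\min(p,q)$ it equals
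$$\kappa=\frac{\rho_r-\rho_{r+1}}{2\sqrt{(1-\rho_r)(1-\rho_{r+1})}}.$$

## 3 Finite-sample behavior

### 3.1 Notation

Let $\mathcal N_\varepsilon(F)$ be the set of mixtures $(1-\varepsilon)F+\varepsilon H$ with $H$ arbitrary. Let $G_n$ be the empirical distribution of $n$ independent observations from some $G\in\mathcal N_\varepsilon(F)$. The letters $c$ and $C$ stand for positive absolute constants.

For $k<s\le m$, let $\mathcal V_s$ be the family of $k$-dimensional subspaces supported on at most $s$ coordinates, and put
$$\nu=k(s-k)+s\log(em/s).$$
The sparse estimator $\hat V_s$ is the direction of a flat $L$ that minimizes
$$\sup\{G_n(z_0+W\succ L):z_0\in L,\ W\in\mathcal V_s\}\tag{5}$$
among flats with direction in $\mathcal V_s$. Since the competitors in (5) meet $L$, each comparison involves at most $2s$ coordinates, even if $\mu$ is not sparse.

### 3.2 Error bounds

**Theorem 2** *Assume C1, C2, $V_0\in\mathcal V_s$ and $\varepsilon\le1/4$. If $\lambda>0$ and $\nu+\lambda\le cn$, then with probability at least $1-e^{-\lambda}$,*
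$$\|\sin\theta(\hat V_s,V_0)\|\le\frac C\kappa\left(\varepsilon+\sqrt{\frac{\nu+\lambda}{n}}\right).$$
*The same bound with $s=m$ holds for $\hat V(G_n)$.*

For CCA, let $\hat N$ be a positive definite estimator of $N$, possibly computed from the same sample, and put $\eta=\|N^{-1/2}\hat NN^{-1/2}-I\|_{op}$. Let $\{w:\hat Dw=\hat a\}$, with $\hat D\hat D^t=I_r$, be a deepest flat of dimension $m-r$ for the observations multiplied by $\hat N^{-1/2}$. Set $(\hat A,-\hat B)=\sqrt2\,\hat D\hat N^{-1/2}$. This relaxes (1) to a single orthonormality constraint, as in Eq. (20) of Adrover and Donato (2023).

**Theorem 3** *Assume C1, $\kappa>0$, $\varepsilon\le1/4$, $\lambda>0$ and $rm+\lambda\le cn$. Let $\theta$ be the vector of angles between the row spaces of $(\hat A,-\hat B)N^{1/2}$ and $(A_C,-B_C)N^{1/2}$. With probability at least $1-e^{-\lambda}$, if $\eta\le\min(1,\kappa)/8$ then*
$$\|\sin\theta\|\le\frac C\kappa\left(\varepsilon+\sqrt{\frac{rm+\lambda}{n}}+\sqrt r\,\eta\right).$$

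*Proofs* See the Appendix. □

### 3.3 Optimality for PCA

Suppose that $k\le s/2$, $\varepsilon\le1/4$ and $\nu+\log(1+\kappa)\le cn$. Integrating the tail bound of Theorem 2, and using $\|\sin\theta\|^2\le k\le\nu$ on the remaining event of probability $e^{-cn}$, gives
$$E\|\sin\theta(\hat V_s,V_0)\|^2\le C\kappa^{-2}(\varepsilon^2+\nu/n).\tag{6}$$
Now consider all models satisfying C1, with $V_0\in\mathcal V_s$ and gap at least $\kappa$. By Theorem 3 of Cai et al. (2013), in which $h(\lambda)$ corresponds to $4\kappa^2$, the maximum risk of any estimator is at least $c\min\{1,\nu/(n\kappa^2)\}$, already for uncontaminated normal data. Proposition 1 below, with the coordinate vectors as eigenvectors, gives the lower bound $c\min\{1,\varepsilon^2/\kappa^2\}$. Thus (6) is the minimax rate whenever $\varepsilon^2+\nu/n\le\kappa^2$.

## 4 Robustness measures: maximum bias and breakdown point

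### 4.1 The maximum bias curve

For $0\le\alpha\le\pi/2$, put
$$u_\alpha=e_k\cos\alpha+e_{k+1}\sin\alpha,\qquad V_\alpha=\langle e_1,\dots,e_{k-1},u_\alpha\rangle .$$

**Lemma 3** *Assume C1 and C2. Every flat $L$ with direction $V$ satisfies*
$$p_F(L)\ge\Psi\Big(\kappa\sin\min\big\{2\|\theta(V,V_0)\|,\ \pi/2\big\}\Big).$$
*Equality holds for $L=\mu+V_\alpha$, $0\le\alpha\le\pi/2$.*

Let $B(\varepsilon)$ be the supremum over $G\in\mathcal N_\varepsilon(F)$ of the largest principal angle between $\hat V(G)$ and $V_0$. Breakdown means $B(\varepsilon)=\pi/2$.

**Theorem 4** *Assume C1 and C2, and put*
$$\varepsilon^*=\frac{\arctan\kappa}{\pi+\arctan\kappa}.$$
*For every choice among deepest flats, the following holds.*

*(i) If $0\le\varepsilon<\varepsilon^*$, then*
$$B(\varepsilon)=\frac12\arcsin\left(\frac1\kappa\tan\frac{\pi\varepsilon}{1-\varepsilon}\right).\tag{7}$$
*The supremum of the geodesic distance $\|\theta(\hat V(G),V_0)\|$ has the same value.*

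*(ii) If $\varepsilon^*<\varepsilon<1$, then $B(\varepsilon)=\pi/2$.*

The usual two-point argument (see He and Simpson 1993) gives a benchmark for all estimators.

**Proposition 1** *Assume C1 and C2, let $0<\varepsilon<1/2$, and define $\psi\in(0,\pi/2]$ by*
$$\sin\psi=\min\left\{1,\ \frac1\kappa\tan\frac{\pi\varepsilon}{2(1-\varepsilon)}\right\}.$$
*Let $F'$ be $F$ rotated about $\mu$ through $\psi$ in the plane $\langle e_k,e_{k+1}\rangle$. Then $\mathcal N_\varepsilon(F)$ and $\mathcal N_\varepsilon(F')$ intersect. Hence every subspace functional has maximum bias at least $\psi/2$ at $F$ or at $F'$.*

*Proofs* See the Appendix. □

### 4.2 Discussion

The curve (7) does not involve $m$, $k$, $f_0$ or the remaining eigenvalues. Its slope at zero is $\pi/(2\kappa)$, twice that of the lower bound $\psi/2$. The breakdown point increases to $1/3$ as $\kappa\to\infty$. Breakdown is abrupt: the bias approaches $45^\circ$ as $\varepsilon\uparrow\varepsilon^*$ and is $90^\circ$ beyond it. Table 1 gives some values.

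**Table 1** Breakdown point and maximum bias of the deepest flat

| $\gamma_k/\gamma_{k+1}$ | 2 | 4 | 9 | 25 | 100 |
|---|---|---|---|---|---|
| $\varepsilon^*$ | 0.098 | 0.170 | 0.228 | 0.272 | 0.304 |
| $B(0.05)$ | 14.1° | 6.4° | 3.6° | 2.0° | 1.0° |
| $B(0.15)$ | 90° | 27.8° | 13.8° | 7.5° | 3.6° |

When $N$ is known, Theorem 4 applied to $N^{-1/2}z$ gives the exact maximum bias and breakdown point of the CCA estimator of Sect. 3.2, in terms of the angles of Theorem 3.

## 5 A converse through a measure of association

In this section the fit and its competitors are linear subspaces, so each comparison depends only on the random line $\langle z\rangle$. A distribution may have a majority winner because of a special symmetry. We ask when a winner exists in every system of linear coordinates.

**Theorem 5** *Let $m\ge3$. Suppose that $z$ has a density and that the distribution of $\langle z\rangle$ has full support among lines through the origin. The following are equivalent.*

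*(a) For every invertible $A$ and every $k$, $Az$ has a majority winner among $k$-dimensional subspaces.*

*(b) The same holds for $k=1$.*

*(c) $\langle z\rangle$ is distributed as the line spanned by a nondegenerate centered normal vector.*

*Proof* See the Appendix. □

The proof studies the pairs $U=a^tz$, $V=b^tz$ for which $\operatorname{med}\{2UV/(U^2+V^2)\}=0$. Under (b), this relation between $a$ and $b$ turns out to be orthogonality for an inner product.

The restriction $m\ge3$ is needed. In the plane, a density invariant under a quarter turn gives probability $1/2$ to every right-angled double wedge at the origin. It then satisfies (b), by the singular value decomposition of $A$ and inequality (10) below.

## 6 Concluding remarks

The comparison of residuals that Adrover and Donato (2023) used for correlation also identifies principal components and canonical variates at unimodal elliptical models. Its behavior under contamination is governed by the relative gap $\kappa$.

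We have not given an efficient algorithm or a limit distribution. We do not claim that the deepest flat has minimax bias, since a factor of two separates its slope from the lower bound. For CCA with estimated marginal dispersions we have the upper bound of Theorem 3, but no exact bias curve.

## Appendix

Whenever C1 is assumed, we take $\mu=0$. Two geometric facts are used repeatedly.

*Principal planes.* For $k$-dimensional subspaces $V$ and $W$, the space $\mathbb R^m$ is the orthogonal sum of $V\cap W$, $V^\perp\cap W^\perp$ and one plane for each nonzero principal angle $\theta_i$. In that plane $V$ and $W$ are lines at angle $\theta_i$. Squared distances to translates of $V$ or $W$ add over these summands. In a plane with polar coordinates $(\varrho,\omega)$, the lines $\ell_\alpha,\ell_\beta$ through the origin at angles $\alpha,\beta$ satisfy
$$d(z,\ell_\alpha)^2-d(z,\ell_\beta)^2=\varrho^2\sin(\alpha-\beta)\sin(\alpha+\beta-2\omega).\tag{8}$$
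This quadratic form has eigenvalues $\pm\sin(\alpha-\beta)$.

*Tilting.* Let $z_1\in L$, and let $u$ and $v$ be unit vectors parallel and orthogonal to $L$, respectively. Put $X=u^t(z-z_1)$ and $Y=v^t(z-z_1)$. In the $(X,Y)$ plane, replace the line $Y=0$ by $Y=\tau(\delta\pm X)$, leaving the other components of $L$ unchanged. The squared distance changes by $-2\tau Y(\delta\pm X)+O(\tau^2)$. Letting $\tau\downarrow0$, Fatou's lemma gives, for either sign and any $\delta$,
$$p_G(L)\ge G\{Y(\delta\pm X)>0\}.\tag{9}$$
If $z_1=0$ and $\delta=0$, these competitors are linear subspaces.

**Proof of Theorem 1** First let $\Sigma=I$, so that $V_0$ can be any $k$-dimensional subspace. Use the principal planes of $V_0$ and the direction of $L$. By (8), in suitable orthonormal coordinates,
$$d(z,L)^2-d(z,V_0)^2=\sum_i\sin\theta_i\,\{(\xi_i-a_i)^2-(\eta_i-b_i)^2\}-2g^t\zeta+\|g\|^2 .$$
Here $\zeta$ is the component of $z$ orthogonal to both directions, $g$ is the corresponding offset of $L$, and $(a_i,b_i)$ is the intersection of the two lines in the $i$th plane. The form $\xi_i^2-\eta_i^2$ is nonnegative on $V_0$, so $|a_i|\ge|b_i|$.

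We bound the probability that this expression is negative. Dropping $\|g\|^2$ can only increase it. Given all coordinates but $\xi_i$, the event says that $\xi_i$ lies in an interval centered at $a_i$, whose length does not depend on $a_i$. By C1 the conditional density of $\xi_i$ is symmetric and unimodal. Thus replacing $a_i$ by $b_i$, one index at a time, can also only increase the probability. The resulting expression changes sign under the orthogonal map that exchanges each $\xi_i$ with $\eta_i$ and sends $\zeta$ to $-\zeta$. The probability is therefore at most $1/2$.

For general $\Sigma$, write $z=(x,y)$ along $V_0\oplus V_0^\perp$. Absorbing a constant in $f_0$, assume $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$ with $\Sigma_1\succeq I\succeq\Sigma_2$. Flats of the form $L=\{y=Tx+b\}$ are dense and $L\mapsto F(L\succ V_0)$ is lower semicontinuous, so it suffices to treat these. Since
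$$d(z,L)^2=(y-Tx-b)^t(I+TT^t)^{-1}(y-Tx-b),$$
the difference $Q_{T,b}(z)=d(z,L)^2-\|y\|^2$ can be written as
$$Q_{T,b}(z)=\max_v\big\{-\|v-y\|^2-2v^t(Tx+b)-\|T^tv\|^2\big\}.$$
Put $\tilde T=\Sigma_2^{1/2}T\Sigma_1^{1/2}$ and $\tilde b=\Sigma_2^{1/2}b$, and substitute $v=\Sigma_2^{1/2}\tilde v$. Then
$$\|v-y\|\le\|\tilde v-\Sigma_2^{-1/2}y\|,\qquad\|T^tv\|\le\|\tilde T^t\tilde v\|,\qquad v^t(Tx+b)=\tilde v^t(\tilde T\Sigma_1^{-1/2}x+\tilde b).$$
Consequently,
$$Q_{T,b}(z)\ge Q_{\tilde T,\tilde b}(\Sigma^{-1/2}z)\quad\text{for every }z.\tag{10}$$
As $\Sigma^{-1/2}z$ is spherical, the first case gives $P(Q_{T,b}(z)<0)\le1/2$.

Now assume C2. If the direction of $L$ is not $V_0$, Lemmas 1 and 2, proved independently below, give $p_F(L)>1/2$. If $L\ne V_0$ is parallel to $V_0$, then $V_0$ wins on a halfspace with the origin in its interior, and again $p_F(L)>1/2$. □

**Proof of Lemma 1** The event is a cone, so we may take $z$ normal and $\gamma_k=1$. Keep the coordinates above. For $W\ne V_0$ ties have probability zero, so by continuity we may assume $W=\{y=Tx\}$.

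Let $T_1=T\Sigma_1^{1/2}$. Since $T_1T_1^t\succeq TT^t$, the distance $d(z,W)$ is at least the distance from $(\Sigma_1^{-1/2}x,y)$ to the graph of $T_1$. The singular values of $T_1$, which are the tangents of the principal angles of that graph, are at least those of $T$. It therefore suffices to treat $\Sigma_1=I$.

Let the columns of $E$ be an orthonormal basis of $W$, with blocks $E_1,E_2$. The singular values of $E_2$ are the $\sin\theta_i$. Put $K=E_2^t\Sigma_2E_2$ and $D=E_2^tE_2-K$. The matrix determinant lemma and $E_1^tE_1=I-E_2^tE_2$ give
$$\begin{aligned}\det\{I+\tau\Sigma(P_{V_0}-EE^t)\}&=(1+\tau)^k\det\Big(I-\frac{\tau}{1+\tau}E_1^tE_1-\tau K\Big)\\&=\det(I+\tau D-\tau^2K)\\&=\det\left\{I+\tau\begin{pmatrix}D&K^{1/2}\\K^{1/2}&0\end{pmatrix}\right\}.\end{aligned}$$
The two matrices multiplying $\tau$ thus have the same nonzero eigenvalues. Hence $d(z,W)^2-d(z,V_0)^2$ is distributed as $\xi^tD\xi+2\xi^tK^{1/2}\zeta$, with $\xi,\zeta$ independent $N(0,I_k)$. Conditioning on $\xi$ and using $\Sigma_2\preceq\gamma_{k+1}I$,
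$$F(V_0\succ W)=\mathbb E\,\Phi\left(\frac{\xi^tD\xi}{2\sqrt{\xi^tK\xi}}\right)\ge \mathbb E\,\Phi(\kappa\|E_2\xi\|),$$
where $\Phi$ is the standard normal distribution function.

Put $\sigma=\|\sin\theta\|$. Then $\|E_2\xi\|^2$ is distributed as a convex combination of the variables $\sigma^2\xi_i^2$. Since $u\mapsto\Phi(\kappa\sqrt u)$ is concave, the last expectation is at least $\mathbb E\,\Phi(\kappa\sigma|\xi_1|)=\Psi(\kappa\sigma)$. □

**Proof of Lemma 2** Let $j$ be the number of nonzero angles between $V$ and $W$; the case $j=0$ is trivial. By (8), the form $Q(z)=d(z,V)^2-d(z,W)^2$ has $j$ positive and $j$ negative eigenvalues. Choose linear coordinates $(w_+,w_-,w_0)$ in which $F$ is spherical and $Q=Q_+(w_+)-Q_-(w_-)$, with $Q_\pm$ positive definite on $\mathbb R^j$.

If $z\in V$ and $w_-(z)=0$, then $0\le Q(z)=-d(z,W)^2$, so $z\in V\cap W$. This intersection has dimension $k-j$. Hence $w_-$ maps $V$ onto $\mathbb R^j$, and $L$ contains a point $z_0$ with $w_-(z_0)=0$. Since $L=z_0+V$,
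$$F(z_0+W\succ L)=P\{Q_+(w_+-w_+(z_0))>Q_-(w_-)\}.$$
By Anderson (1955), under a density that is a nonincreasing function of the norm, translating a convex set symmetric about the origin cannot increase its probability. Apply this to $w_+$ given $(w_-,w_0)$. The displayed probability is then at least $P(Q>0)=F(W\succ V)$. □

**Proof of Theorem 2** The sets in (5) are $\{z:(z-z_0)^t(P_W-P_V)(z-z_0)>0\}$ with $V,W\in\mathcal V_s$. Fix the two supports. On its support, each projection has the form $A^tA$ or $I-A^tA$, with $A$ of size $\min(k,s-k)\times s$. The sets are thus defined by a polynomial of degree at most four in $l\le8k(s-k)$ real parameters, including the relevant coordinates of $z_0$. For $s=m$ the same count covers all pairs of flats.

Any $n\ge l$ polynomials of degree at most four in $l$ variables realize at most $(32en/l)^l$ sign vectors (Warren's bound; see Goldberg and Jerrum 1995). There are at most $(em/s)^{2s}$ pairs of supports, so the class has VC dimension at most $C\nu$. The VC bound $C\sqrt{\nu/n}$ for the expected uniform deviation (Vershynin 2018, Theorem 8.3.23) and the bounded differences inequality show that, with probability at least $1-e^{-\lambda}$,
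$$|G_n-G|\le\Delta:=C\sqrt{(\nu+\lambda)/n}$$
uniformly on the class.

On this event, Theorem 1 bounds the criterion at $L_0$ by $(1+\varepsilon)/2+\Delta$. Let $\sigma$ be the error $\|\sin\theta\|$ of a minimizer, and suppose $\sigma>0$. By Lemma 2 with $W=V_0$ and Lemma 1, its criterion is at least $(1-\varepsilon)\Psi(\kappa\sigma)-\Delta$. Therefore
$$\arctan(\kappa\sigma)\le\frac{\pi(\varepsilon+2\Delta)}{1-\varepsilon}.$$
Choose $c$ so that $\Delta\le1/40$. The right side is then at most $2\pi/5$, and $\kappa\sigma\le C(\varepsilon+\Delta)$. □

**Proof of Theorem 3** The procedure compares residuals $\|Dz-a\|$ over all $D$ with $D\hat ND^t=I_r$. A linear change of coordinates therefore reduces the problem to $N=I$ and $\Sigma=M$.

The sets $\{\|D'z-a'\|<\|Dz-a\|\}$, with arbitrary $r\times m$ matrices $D,D'$, have VC dimension at most $Crm$ by the preceding count. This class does not depend on $\hat N$. On its uniform deviation event, with $\Delta=C\sqrt{(rm+\lambda)/n}$, we may thus treat $\hat N$ as fixed.

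The eigenvalues $\tilde\gamma_i$ of $\tilde M=\hat N^{-1/2}M\hat N^{-1/2}$ lie between $\gamma_i/(1+\eta)$ and $\gamma_i/(1-\eta)$. Since $\kappa=\sinh\{\frac12\log(\gamma_k/\gamma_{k+1})\}$, the gap of $\tilde M$ is at least
$$\frac{\kappa-\eta\sqrt{1+\kappa^2}}{\sqrt{1-\eta^2}}\ge\frac\kappa2 .$$
Let $\tilde e_i$, $i>k$, be its last eigenvectors. The proof of Theorem 2 bounds $\|\sin\theta\|$ between their span and the row space of $\hat D$ by $C(\varepsilon+\Delta)/\kappa$. Applying $\hat N^{-1/2}$ to both subspaces multiplies this distance by at most the condition number of $\hat N^{-1/2}$, which is below 2.

It remains to compare the span of the vectors $y_i=\hat N^{-1/2}\tilde e_i$, $i>k$, with $V_0^\perp$. We argue as in Davis and Kahan (1970). From $My_i=\tilde\gamma_i\hat Ny_i$ we obtain, for $j\le k<i$,
$$(\gamma_j/\tilde\gamma_i-1)\,e_j^ty_i=e_j^t(\hat N-I)y_i .$$
The factor on the left is at least $(1+2\kappa)(1-\eta)-1\ge\kappa$. The singular values of $(y_{k+1},\dots,y_m)$ lie between $(1+\eta)^{-1/2}$ and $(1-\eta)^{-1/2}$. Hence $\sum_{j\le k<i}(e_j^ty_i)^2\le2r\eta^2/\kappa^2$, and the remaining distance is at most $2\sqrt r\,\eta/\kappa$. The triangle inequality completes the proof. □

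**Proof of Lemma 3** For the inequality we may assume $V\ne V_0$. By Lemma 2 it suffices to find linear competitors to $V$. Work in the principal planes of $V$ and $V_0$, measuring angles from $V_0$.

Suppose first that all $\theta_i\le\pi/4$. For $0<\tau<1$, define $\beta_i\in(0,\theta_i)$ by $\tan\beta_i=\tau\tan\theta_i$. Let $W$ and $W^*$ contain $V\cap V_0$ and have angles $\beta_i$ and $\theta_i+\beta_i$, respectively, in these planes. The ratio $\sin(\theta_i-\beta_i)/\sin(\theta_i+\beta_i)$ equals $(1-\tau)/(1+\tau)$ for every $i$, so (8) gives
$$d(z,V)^2-d(z,W)^2=\frac{1-\tau}{1+\tau}\,\{d(z,W^*)^2-d(z,V_0)^2\}.$$
Thus $F(W\succ V)=F(V_0\succ W^*)$. Lemma 1 and $\tau\uparrow1$ yield $p_F(L)\ge\Psi(\kappa\|\sin2\theta\|)$. Put $\phi=\min\{2\|\theta\|,\pi/2\}$. Since $2\theta_i\le\phi$, we have $\sin2\theta_i\ge2\theta_i(\sin\phi)/\phi$, and so $\|\sin2\theta\|\ge\sin\phi$.

If some $\theta_i>\pi/4$, move $V$ only in that plane, to the angle $\pi/2-\theta_i$. By (8), the winning set is that of $V_0$ against $V_0$ turned through $\pi/2$ in the same plane. Its probability is at least $\Psi(\kappa)$ by Lemma 1.

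For the equality, first let $0\le\alpha\le\pi/4$. Put $v_\alpha=-e_k\sin\alpha+e_{k+1}\cos\alpha$, $X=u_\alpha^tz$ and $Y=v_\alpha^tz$. Define $\Sigma_*$ by deleting the cross term from the quadratic form of $\Sigma^{-1}$:
$$z^t\Sigma_*^{-1}z=z^t\Sigma^{-1}z-(\gamma_{k+1}^{-1}-\gamma_k^{-1})\sin(2\alpha)\,XY .$$
The coefficients of $X^2$ and $Y^2$ lie in $[\gamma_k^{-1},\gamma_{k+1}^{-1}]$, and the first does not exceed the second. Hence $V_\alpha$ is a principal subspace of $\Sigma_*$.

Let $F_*$ have dispersion $\Sigma_*$ and the same $f_0$, and put $S=\{XY<0\}$. Then $F_*(S)=1/2$, while Theorem 1 gives $F_*(R)\le1/2$ for the winning set $R$ of any competitor to $V_\alpha$. Since $f_0$ is nonincreasing, the densities satisfy $f\ge Kf_*$ on $S$ and $f\le Kf_*$ outside $S$, where $K=(\det\Sigma_*/\det\Sigma)^{1/2}$. The Neyman–Pearson argument gives
$$F(S)-F(R)\ge K\{F_*(S)-F_*(R)\}\ge0 .$$
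The dispersion matrix of $(X,Y)$ has determinant $\gamma_k\gamma_{k+1}$ and off-diagonal entry $-\frac12(\gamma_k-\gamma_{k+1})\sin2\alpha$. The quadrant formula for elliptical distributions yields
$$F(S)=\Psi(\kappa\sin2\alpha),\tag{11}$$
as required.

For $\alpha>\pi/4$, use the $\Sigma_*$ and $S$ constructed for $\pi/4$. That matrix is isotropic on $\langle e_k,e_{k+1}\rangle$, so $V_\alpha$ is again one of its principal subspaces, and $p_F(V_\alpha)\le\Psi(\kappa)$. □

**Proof of Theorem 4** For $G\in\mathcal N_\varepsilon(F)$, Theorem 1 gives the comparison usual for depth estimators,
$$(1-\varepsilon)\,p_F(\hat L(G))\le p_G(\hat L(G))\le p_G(L_0)\le\frac{1+\varepsilon}2 .$$
Hence $p_F(\hat L(G))\le\frac12+\frac{\varepsilon}{1-\varepsilon}$. For $\varepsilon<\varepsilon^*$ this is below $\Psi(\kappa)$. Lemma 3 then bounds $\|\theta(\hat V(G),V_0)\|$, and with it the largest angle, by the right side of (7). This settles $\varepsilon=0$.

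For the lower bounds, take any $\alpha\ge0$ below the right side of (7) in case (i), and $\alpha=\pi/2$ in case (ii). Let $G$ be $F$ contaminated by mass $\varepsilon$ at $z_0=Ru_\alpha$, with $R>0$. Since $z_0\in V_\alpha$, the equality in Lemma 3 gives
$$p_G(V_\alpha)=(1-\varepsilon)\,p_F(V_\alpha)<\frac{1+\varepsilon}2 .$$

Suppose that a flat $L$ misses $z_0$. In (9), let $z_1$ be the projection of $z_0$ on $L$ and let $v$ point from $z_1$ to $z_0$. For $\delta>0$, both sets in (9) contain $z_0$. As $\delta\downarrow0$, their $F$-probabilities tend to two numbers with sum one. Therefore $p_G(L)\ge(1+\varepsilon)/2$.

It follows that every deepest flat contains $z_0$. It also satisfies $p_F(\hat L(G))\le p_F(V_\alpha)<1$, so by (4) its distance from the origin is bounded independently of $R$. Its direction thus contains a unit vector that tends to $u_\alpha$ as $R\to\infty$. Hence $B(\varepsilon)\ge\alpha$, which proves both statements. □

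**Proof of Proposition 1** Take $\alpha=\psi/2$, with $X,Y,S$ as in the proof of Lemma 3. The distribution $F'$ is the image of $F$ under $Y\mapsto-Y$. Its density is at most that of $F$ on $S$ and at least that of $F$ elsewhere. By (11), their total variation distance is
$$2F(S)-1=\frac2\pi\arctan(\kappa\sin\psi)\le\frac{\varepsilon}{1-\varepsilon}.$$
Thus $(1-\varepsilon)\max(f,f')$ has integral at most one. Any probability distribution that dominates it lies in both neighborhoods. The two principal subspaces are at angle $\psi$, and the triangle inequality finishes the proof. □

**Proof of Theorem 5** Theorem 1 for normal distributions shows that (c) implies (a), and (a) contains (b). Assume (b). For nonzero $a,b$ put
$$h(a,b)=\mathbb E\operatorname{sgn}\{(a^tz)(b^tz)\}.$$
This function is continuous and symmetric, and $h(a,a)=1$.

*Step 1: the zeros of $h(a,\cdot)$ form a hyperplane.* Fix a unit vector $a$ and put $A_\delta=aa^t+\delta(I-aa^t)$. Let the unit vector $u_\delta$, with $u_\delta^ta\ge0$, span a winner for $A_\delta z$. As $\delta\downarrow0$, $A_\delta z\to(a^tz)a$. Hence $u_\delta\to a$, since otherwise $\langle a\rangle$ would win with probability tending to one along a subsequence.

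By (9), $h(A_\delta u_\delta,A_\delta v)=0$ for all nonzero $v\perp u_\delta$. Since $A_\delta u_\delta\to a$ and the set of hyperplanes is compact, $h(a,\cdot)$ vanishes on the nonzero vectors of a hyperplane $H_a$. Necessarily $a\notin H_a$. For nonzero $b\in H_a$, the function
$$\tau\mapsto h(a,b+\tau a)=\mathbb E\operatorname{sgn}(\tau+b^tz/a^tz)$$
is strictly increasing, by the support assumption. Thus $h(a,b)=0$ exactly when $b\in H_a$. In particular, $b\in H_a$ if and only if $a\in H_b$.

*Step 2: this relation comes from an inner product.* The argument is the classical one for polarities (Birkhoff and von Neumann 1936).

The map $\langle a\rangle\mapsto H_a$ is injective. Indeed, if $H_a=H_{a'}$ for independent $a,a'$, a nonzero $b\in H_a\cap\langle a,a'\rangle$ would satisfy $b\in H_b$. It is surjective, because the hyperplane with basis $b_1,\dots,b_{m-1}$ equals $H_a$ for any nonzero $a\in\bigcap_iH_{b_i}$. It preserves collinearity, because $a''\in\langle a,a'\rangle$ implies $H_{a''}\supset H_a\cap H_{a'}$.

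By the fundamental theorem of projective geometry, a collinearity-preserving bijection between real projective spaces of the same dimension, at least two, is induced by a linear map. So $H_a=\{b:b^t\Gamma a=0\}$ for an invertible $\Gamma$. Symmetry makes $\Gamma^ta$ parallel to $\Gamma a$ for every $a$, so $\Gamma^t$ is a multiple of $\Gamma$. As $a^t\Gamma a$ never vanishes, $\Gamma$ is symmetric and definite, and we may take it positive definite. Replacing $z$ by $\Gamma^{-1/2}z$, we have $h(a,b)=0$ whenever $a\perp b$.

*Step 3: the directions are uniform.* Let $\Lambda$ be the distribution of $z/\|z\|$ multiplied by an independent random sign. It is absolutely continuous on the sphere and integrates every rotation of $g(w)=\operatorname{sgn}(w_1w_2)$ to zero.

Let $\mathcal H_{2j}$ be the space of spherical harmonics of degree $2j\ge2$. The projection $g_{2j}$ of $g$ on this space is an average of rotations of $g$, weighted by a multiple of the character of $\mathcal H_{2j}$. So $\Lambda$ also annihilates the rotations of $g_{2j}$. By irreducibility these span $\mathcal H_{2j}$, provided that $g_{2j}\ne0$.

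To check this, note that under the uniform distribution $\tau=w_1^2+w_2^2$ has density proportional to $(1-\tau)^{(m-4)/2}$ and is independent of the polar angle $\omega$ of $(w_1,w_2)$. Let $J$ be the orthogonal polynomial of degree $j-1$ for the weight $\varpi(\tau)=\tau^2(1-\tau)^{(m-4)/2}$ on $(0,1)$, and put $Y(w)=w_1w_2J(\tau)$.

Take a polynomial of degree below $2j$, average it over orthogonal transformations of $(w_3,\dots,w_m)$, and extract its $\sin2\omega$ Fourier component. On the sphere the result is $w_1w_2$ times a polynomial in $\tau$ of degree below $j-1$, which is orthogonal to $Y$. Thus $Y$ has degree $2j$ and is orthogonal to all polynomials of lower degree, so $Y\in\mathcal H_{2j}$.

The inner product of $Y$ with $g$ is a positive multiple of $\int_0^1J\varpi/\tau\,d\tau$. Since $J$ is orthogonal to $\{J(\tau)-J(0)\}/\tau$,
$$J(0)\int_0^1\frac{J\varpi}{\tau}\,d\tau=\int_0^1\frac{J^2\varpi}{\tau}\,d\tau>0 .$$
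Hence $g_{2j}\ne0$. It follows that $\Lambda$ annihilates all harmonics of positive even degree, and by symmetry all those of odd degree. Therefore $\Lambda$ is uniform, which is (c). □
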